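\documentclass[12pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}

\title{On the Nearest Neighbor Rule for\\ Random Cities in a Strip of Arbitrary Fixed Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
\small
We study the nearest neighbor rule on $n$ uniformly random cities in a euclidean
rectangle of length $n$ and arbitrary fixed width $w>0$. The rule is not a constant
factor approximation on these instances, and only two orders of growth are possible.
With high probability and for all starting cities, its tour exceeds the optimum by a
factor that is either $\Theta(\log\log\log n)$ or $\Theta(\log n)$. The same holds for
cylinders with any fixed bounded cross-section distribution that is not a single point.
The first case occurs for all sufficiently small widths. For larger widths we do not
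decide between the two cases. We also show that a logarithmic ratio needs no adversary.
On the grid with two rows, for one of the metrics admitted by Hougardy and Wilde, a tour
that starts in the first column and breaks ties between columns by a fair coin has
expected ratio $\frac1{2\pi}\ln n+O(1)$.
\end{abstract}

{\small\textbf{keywords:} traveling salesman problem; nearest neighbor rule;
average case analysis}

\section{Introduction}

An instance of the \emph{metric traveling salesman problem} (TSP) consists of $n$ cities
and a metric $d$ on them. The task is to find a shortest closed tour through all cities.
The \emph{nearest neighbor rule} (NNR) starts in some city, always moves on to a closest
unvisited city, and returns to the start when no city is left. We call the result an
\emph{NNR tour}. Its \emph{ratio} is its length divided by the length of an optimum tour.
We write $\log$ for the binary and $\ln$ for the natural logarithm.

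The ratio can be of order $\log n$, and Hougardy and Wilde~\cite{HW} showed that two rows
of a grid suffice for this. Their tour is selected by an adversary who breaks all ties
according to a recursive plan. We ask whether the adversary is needed, or whether a long
and narrow shape is by itself enough to defeat the rule.

\subsection{Known Results}

The worst case ratio on metric instances is $\Theta(\log n)$ by a theorem of Rosenkrantz,
Stearns, and Lewis~\cite{RSL}. Logarithmic lower bounds for graphic, euclidean, and
rectilinear instances appear in~\cite{HuW,Pri,HW}. All of them use instances or
tie-breaking decisions that are designed for the purpose.

On the standard random metric instances the ratio is bounded. Every NNR tour in the unit
square has length $O(\sqrt n)$, see~\cite{Ste}, and this is the order of the optimum for
uniformly random cities. Frieze and Pegden~\cite{FP} extended this to independent cities
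drawn from any Ahlfors regular measure of dimension greater than one. Bounded ratios are
also known for the shortest path metrics of complete graphs and of square grids with
independent random edge lengths~\cite{BEMR,Ald}. Aldous~\cite[Sections 2.2 and 2.3]{Ald}
remarks that the known bad instances look artificial and suggests that natural examples
have bounded average step length. His criterion for this again needs dimension greater
than one. A logarithmic ratio is known for independent distances that violate the triangle
inequality, see~\cite{BS}. We know of no earlier proof of an unbounded ratio for uniformly
random points in a convex region.

Uniformly random cities in $[0,n]\times[0,w]$ were studied by Alkema, de Berg, van der
Hofstad, and Kisfaludi-Bak~\cite{ABHK}, who find an optimum tour in expected polynomial
time for fixed $w$. The work closest to ours concerns the infinite version of the rule,
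the \emph{greedy walk}. Rolla, Sidoravicius, and Tournier~\cite{RST} proved that it removes
all points of a Poisson process on the line if a positive fraction of the points must be
visited twice. Gabrysch~\cite{Gab} proved analogous results on two parallel lines. Their
observation that skipped points eventually force long reversals also underlies our proof.

\subsection{Our Contribution}

Fix a probability distribution $\nu$ on a euclidean space whose support has finite diameter
$w>0$. A \emph{random strip instance} consists of $n$ independent cities $(x,y)$, where $x$
is uniform in $[0,n]$ and $y$ is independent of $x$ with distribution $\nu$. Distances are
euclidean. This includes rectangles, cylinders, and pairs of parallel lines.

We prove that for every such $\nu$ the ratio of all NNR tours is, with probability tending
to one, either $\Theta(\log\log\log n)$ or $\Theta(\log n)$ (Theorem~\ref{thm:strip}).
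Which case holds depends only on $\nu$. In particular the ratio is unbounded however wide
the strip is, even if the best starting city is used. If $w$ is below an absolute constant,
the first case holds. So the general lower bound cannot be improved.

We then return to the grid of~\cite{HW}. For one metric that satisfies the conditions of
that paper we let the tour start in the first column and replace the adversary by a fair
coin that decides between tied columns. This model can be solved exactly, and its expected
ratio is $\frac1{2\pi}\ln n+O(1)$ (Theorem~\ref{thm:grid}).

In a wide strip the tour passes each place many times, and we do not try to follow it.
Instead we record in which part of a window its last visited city lies.
Section~\ref{sec:local} shows that the ratio is of the order of the number of scales at
which this position is undecided. Section~\ref{sec:gap} shows that such scales either have
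positive density or are extremely sparse. Section~\ref{sec:patterns} shows that they never
cease to occur. Section~\ref{sec:grid} treats the grid and is independent of the rest.

\section{The Local Structure of NNR Tours}\label{sec:local}

Let $Y$ be the support of $\nu$, fix $y_0\in Y$, and put
$K:=\lceil 256\max\{1,w^2\}\rceil$. All constants may depend on $\nu$. All points lie in
$\mathbb R\times Y$, and we say that $p$ lies in an interval if its first coordinate $x(p)$
does. Distinct points satisfy
\begin{equation}\label{eq:dist}
|x(p)-x(q)|~\le~ d(p,q)~\le~ |x(p)-x(q)|+\min\{w,\,w^2/d(p,q)\}.
\end{equation}
A \emph{path} is a sequence produced by the NNR on a finite set of points, without the
closing edge. If a path steps from $p$ to $q$ while $u$ is unvisited, then
\begin{equation}\label{eq:step}
|x(q)-x(p)|~\le~|x(u)-x(p)|+w.
\end{equation}
In particular a step overshoots an unvisited point by at most $w$.

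Unless stated otherwise, the \emph{cities} are now the points of a Poisson process with
intensity $dx\otimes\nu$ on $\mathbb R\times Y$. Almost surely their first coordinates are
distinct and not integers, and neither a city nor a point of $\mathbb Z\times\{y_0\}$ is
equidistant from two cities. We assume this throughout.

Let $I=[a,b]$ have integer endpoints. An \emph{environment} of $I$ is a path that starts
to the left of $I$ and whose points are the cities of $I$ together with arbitrary points at
horizontal distance at least $K$ from $I$. The \emph{reference path} $p_0,p_1,\ldots$ is
the environment whose only additional point is $p_0:=(a-K,y_0)$. We put
$\ell_i:=d(p_i,p_{i+1})$. The interval $I$ is \emph{rigid} if all environments visit its
cities in the same order.\footnote{Events that quantify over all additional points are
complements of analytic sets. They are therefore measurable after completion.}
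It is a \emph{block} if $[a-K,a)$ contains no city and $(b,b+5K]$ contains exactly one
city, which lies in $[b+4K-1,b+4K]$. This city is the \emph{gate} of the block. Being a
block has probability $e^{-6K}$ and is independent of being rigid.

\begin{lemma}\label{lem:exit}
Suppose an environment of $I=[a,b]$ steps from a city $p$ of $I$ to a point left of $I$
while $I$ has unvisited cities. Then these cities lie to the right of $p$ at distance at
least $x(p)-a+K$ from $p$, and the environment next enters $I$ from the left. The mirrored
statement holds as well.
\end{lemma}

\begin{proof}
The step has length at least $x(p)-a+K$, while a city of $I$ to the left of $p$ is within
distance $x(p)-a+w$. By~\eqref{eq:step} no step crosses $I$ as long as $I$ has an unvisited
city.\qed
\end{proof}

The next proof reveals the Poisson process only as far as the path has inspected it, as
in~\cite{FRS}. It also uses the observation from~\cite{RSL} that long steps start far apart.

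\begin{lemma}\label{lem:rigid}
Let $I=[a,b]$ have integer endpoints and let $\Lambda\ge 2K$ be an integer.
\begin{itemize}
\item[\rm(a)] $I$ is rigid with probability at least $1/2$.
\item[\rm(b)] The probability that $I$ begins and ends with rigid blocks of length
$\Lambda$ but is not rigid is at most $K/\Lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Call step $i$ of the reference path \emph{exposed} if $\ell_i\ge K$ and $x(p_i)$ is within
$\ell_i$ of $a$ or of $b$. Call it \emph{doubtful} if it is exposed and some city $e$ that
comes after $p_{i+1}$ satisfies $|x(e)-x(p_{i+1})|\le 2w^2/\ell_i$.

Let $L\ge K$. The starting points of steps of length at least $L$ have pairwise distance at
least $L$, hence horizontal distance at least $0.99L$. So at most eight exposed steps have
length in $[L,2L)$. Given $p_0,\ldots,p_{i+1}$, the remaining cities of $I$ form a Poisson
process outside the balls inspected so far. An exposed step is therefore doubtful with
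conditional probability at most $4w^2/\ell_i$. Summing over $L,2L,4L,\ldots$ shows that a
doubtful step of length at least $L$ exists with probability at most $64w^2/L\le K/(4L)$.

Now suppose that some environment visits the cities of $I$ in an order
$p_1,\ldots,p_i,e,\ldots$ with $e\ne p_{i+1}$. It must reach $e$ from a point $q$ outside
$I$, say on the left. The other side is symmetric. By Lemma~\ref{lem:exit}, or directly if
$i=0$, we have $\ell_i\ge\max\{K,|x(p_i)-a|\}$, and both $e$ and $p_{i+1}$ lie to the right
of $p_i$. As $x(q)\le x(p_i)$, we get $d(q,p_{i+1})\ge\ell_i-w\ge\ell_i/2$.
By~\eqref{eq:dist} the inequalities $d(q,e)\le d(q,p_{i+1})$ and $d(p_i,e)\ge\ell_i$ give
$$-w^2/\ell_i~\le~ x(e)-x(p_{i+1})~\le~2w^2/\ell_i.$$
So step $i$ is doubtful, and $L=K$ yields (a).

In the situation of (b), the same inequality shows that the first block contains both or
neither of $e$ and $p_{i+1}$. It cannot contain both, because it is rigid and both paths are
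environments of it. Thus $x(p_{i+1})>a+\Lambda$ and
$\ell_i\ge\max\{x(p_i)-a,\,x(p_{i+1})-x(p_i)\}\ge\Lambda/2$. Now $L=\Lambda/2$
yields (b).\qed
\end{proof}

Put $\sigma_j:=16^j$. A \emph{$j$-window} is an interval $W=[i,i+\sigma_j)$ with
$i\in\mathbb Z$. Its \emph{enlargement} $W^+$ is obtained by adding $\sigma_j/8$ on either
side. The window is \emph{settled} if it contains a city and lies in a rigid block $[a,b]$
with $[a-K,b+5K]\subseteq W^+$. Let $\eta_j$ be the probability that a $j$-window is not
settled.

\begin{lemma}\label{lem:settled}
There is a $j_0$, depending only on $K$, such that $\sigma_{j_0}\ge1000K$ and
$\eta_j\le2^{-j}$ for all $j\ge j_0$.
\end{lemma}

\begin{proof}
For large $j$, each of the two parts of $W^+\setminus W$ has room for $j^2$ disjoint
intervals $[a-K,b+5K]$ with $b-a=8^j$. The intervals $[a,b]$ are rigid blocks independently
with probability at least $e^{-6K}/2$. The convex hull of a block on the left and a block on
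the right is a block containing $W$. Applying Lemma~\ref{lem:rigid}(b) to all $j^4$ hulls
gives $\eta_j\le 2(1-e^{-6K}/2)^{j^2}+j^4K8^{-j}+e^{-\sigma_j}$.\qed
\end{proof}

A window that contains a city is \emph{rising} in a path if its last visited city is not in
its left quarter. It is \emph{falling} if that city is not in its right quarter. It may be
both. A path \emph{covers} $W$ if it starts to the left of $W^+$ and its points in $W^+$ are
exactly the cities there. A settled window has the same type in all paths that cover it, and
this type depends only on the cities in $W^+$. For a $j$-window with $j\ge j_0$ put
$$\rho_j:=\Pr(\text{settled and rising}),\qquad
\varphi_j:=\Pr(\text{settled and falling}),$$
$$\mu_j:=\min\{\rho_j,\varphi_j\},\qquad S(k):=\sum_{j=j_0}^k\mu_j .$$

\begin{lemma}\label{lem:length}
Assume that $S$ is unbounded, and let $k:=\lfloor\log_{16}n\rfloor$. There are constants
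$c,C>0$ such that, with probability tending to one, all NNR tours of a random strip instance
with $n$ cities have length between $c\,nS(k)$ and $C\,nS(k)$.
\end{lemma}

\begin{proof}
We first bound the length by local counts. All sums run over $j_0\le j\le k$.

Consider the $j$-windows that begin at multiples of $\sigma_j/2$. Let $X_j$ count those with
$W^+\subseteq[0,n]$ that are unsettled, or settled and both rising and falling. Let $X_j'$
be the same count for the mirror image of the instance. If a step of length at least
$2\sigma_j$ starts at $u$, then $u$ is the last city of every $j$-window containing it. One
of our windows contains $u$ in its middle half and is thus both rising and falling. The tour
covers all but $O(1)$ of our windows to the right of its starting city, and on the left we
use the mirror image. Hence there are at most $X_j+X_j'+O(1)$ such steps, and the tour has
length at most $32\sum\sigma_j(X_j+X_j')+O(n)$.

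Next cut $[n/2,n]$ into segments of length $4\sigma_j$, discarding a remainder, and choose
in each segment two $j$-windows with disjoint enlargements inside it. Let $Z_j$ count the
segments in which both windows are settled, the left one is rising, and the right one is
falling. Suppose the tour starts in $[0,n/2]$. In a counted segment, the last city in the
convex hull of the two windows is at least $\sigma_j/4$ away from both ends of the hull.
Unless it is the last city of the tour, it starts a step of length at least $\sigma_j/4$.
So the tour has length at least $\frac15\sum\sigma_jZ_j-O(n)$. Other starting cities are
handled by the mirror image.

For the Poisson process we have $\mathbb EX_j\le(2n/\sigma_j)(\mu_j+\eta_j)$ and
$\mathbb EZ_j\ge(n/(8\sigma_j)-1)\rho_j\varphi_j$. Here $\rho_j\varphi_j\ge\mu_j/4$, since
$\rho_j+\varphi_j\ge1-\eta_j\ge1/2$. Each count is a sum of $O(n/\sigma_j)$ indicators, each
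independent of all but $O(1)$ of the others. So $\sum\sigma_jX_j$ and $\sum\sigma_jZ_j$ have
standard deviation $\sum O(\sqrt{n\sigma_j})=O(n)$, and Chebyshev's inequality gives the
required bounds on them.

It remains to pass to $n$ independent cities. Their restriction to an interval of length
$\theta n\le3n/4$ has a bounded density with respect to the Poisson process. Indeed, on
configurations with $i$ cities the density is
$\Pr(\mathrm{Po}((1-\theta)n)=n-i)/\Pr(\mathrm{Po}(n)=n)=O(1)$. The counts $Z_j$ depend only
on $[n/2,n]$. In $\sum\sigma_jX_j$ the terms with $\sigma_j>n/4$ contribute $O(n)$. The rest
splits into two sums that depend only on $[0,3n/4]$ and on $[n/4,n]$, and we apply
Chebyshev's inequality to each of them.\qed
\end{proof}

Two cities form a \emph{span} of a path if all cities horizontally between them are visited
before both. The \emph{width} of the span is their horizontal distance, and its \emph{head}
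is the one that is visited later.

\begin{lemma}\label{lem:span}
\begin{itemize}
\item[\rm(a)] If a step of length $\ell$ leads from a city $p$ to another city, then $p$
belongs to a span of width between $\ell-w$ and $\ell$.
\item[\rm(b)] Let $j\ge j_0$. Suppose a $j$-window contains a city, lies between the two
cities of a span, and has distance at most $\sigma_j/3$ from the head. Then it is rising if
the head is on its left, and falling if the head is on its right.
\item[\rm(c)] Let $s\ge K$. Suppose a span has width at least $3s$ and encloses a city at
horizontal distance less than $3s$ from the head. Then there is a span of width between $s$
and $3s$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), pair $p$ with the horizontally closest later city on the side to which the step
leads.

For (b) and (c), let $u$ be the head and $v$ the other city. Let $\xi$ denote the signed
horizontal distance from $u$ in the direction of $v$. We claim that if
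$0<\xi(p)<\lambda\le\xi(v)$, then some city with $\lambda\le\xi<2\lambda+w$ is visited after
$p$. Indeed, the path goes from $p$ to $v$ while $u$ is unvisited. Consider the first step
on this way that reaches $\xi\ge\lambda$. If it starts at $q$, then by~\eqref{eq:step} it
ends at $\xi\le\xi(q)+|\xi(q)|+w<2\lambda+w$.

In (b) let $\delta\le\sigma_j/3$ be the distance of the window from $u$, and take
$\lambda=\delta+\sigma_j/4$. Then $2\lambda+w\le\delta+\sigma_j$, so the last city of the
window is not in the quarter nearest to $u$. In (c) take $\lambda=s$. The last visited city
with $0<\xi<3s$ then has $\xi\ge s$, and it forms a span with $u$.\qed
\end{proof}

For an integer $i$ and $j\ge j_0$ we call $[i+\sigma_j/4,\,i+5\sigma_j/4)$ the \emph{right
satellite} of $i$ at level $j$. \emph{Left satellites} are the mirror images. The satellites
of $i$ have pairwise disjoint enlargements, so they are independent.

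\section{The Gap Below the Logarithm}\label{sec:gap}

A wide span forces the same type on satellites at all lower levels. Consequently, if one
type is rare over a range of scales, then wide spans of one orientation are far rarer still.
To make use of this, put
$$\alpha_j:=\prod_{i=j_0}^{j-1}(\rho_i+\eta_i),\qquad
\beta_j:=\prod_{i=j_0}^{j-1}(\varphi_i+\eta_i).$$
All factors are at most one.

\begin{lemma}\label{lem:rec}
For $j_0\le j<l$ we have
$$\varphi_l\le16^l\alpha_j+\exp(-16^{l-j}\rho_j/8),\qquad
\rho_l\le16^l\beta_j+\exp(-16^{l-j}\varphi_j/8).$$
\end{lemma}

\begin{proof}
Take an $l$-window $W$ and a path that covers it. The right quarter of $W$ contains
$16^{l-j}/8$ $j$-windows with disjoint enlargements. The exponential term bounds the
probability that none of them is settled and rising.

Suppose that one of them, $W'$, is rising and that $W$ is falling. Let $v$ be the last
visited city of $W$ that is not to the left of $W'$. It is not in the left quarter of $W'$.
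Let $u$ be the rightmost city of $W$ that is visited after $v$. This city exists because
$W$ is falling, and it lies to the left of $W'$. Thus $u$ and $v$ form a span with head $u$
and width at least $\sigma_j/4=4\sigma_{j-1}$. By Lemma~\ref{lem:span}(b), every right
satellite of $\lfloor x(u)\rfloor$ at a level below $j$ is unsettled or rising. For each of
the $16^l$ possible values of $\lfloor x(u)\rfloor$ this has probability $\alpha_j$.

The second inequality follows by exchanging left and right in this argument.\qed
\end{proof}

\begin{lemma}\label{lem:gap}
Let $\varepsilon:=2^{-66}$. There is a $k_0$, depending only on $K$, with the following
property. If $S(k)\le\varepsilon k$ for some $k\ge k_0$, then $S(l)=O(\log\log l)$ as
$l\to\infty$.
\end{lemma}

\begin{proof}
Call a pair of integers $(k,m)$ \emph{good} if $k\ge k_0$, $m\ge4k$, and
$\min\{\alpha_k,\beta_k\}\le16^{-m}$. We take $k_0\ge\max\{2j_0,2/\varepsilon\}$. If
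$S(k)\le\varepsilon k$, then the inequality of arithmetic and geometric means gives
$$\alpha_k\beta_k~\le~\prod_{j=j_0}^{k-1}(\mu_j+\eta_j)
~\le~\Bigl(\frac{S(k)+1}{k-j_0}\Bigr)^{k-j_0}~\le~(4\varepsilon)^{k/2}~=~16^{-8k}.$$
So $(k,4k)$ is good. We show that every good pair $(k,m)$ satisfies
$\sum_{j=k}^m\mu_j=O(1)$, and that $(m,\lfloor m^2/200\rfloor)$ is good again. The lemma
follows, since $O(\log\log l)$ iterations reach $l$.

By the symmetry of Lemma~\ref{lem:rec} we may assume $\alpha_k\le16^{-m}$. Let
$\tau\le\infty$ be the minimum of $j-\log_{16}\rho_j$ over $k\le j\le m$. Then
$$\rho_j\le16^{j-\tau}\qquad(k\le j\le m).$$
An index that attains the minimum is at most $\tau$. Lemma~\ref{lem:rec} with this index
gives
$$\varphi_l\le16^{l-m}+\exp(-16^{l-\tau}/8)\qquad(\tau<l\le m).$$
Using the first bound up to $\tau$ and the second beyond $\tau$, we obtain
$\sum_{j=k}^m\mu_j=O(1)$.

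If $\tau\ge m/2$, then $\rho_j+\eta_j\le2^{1-m/4}$ for $m/4\le j\le3m/8$. If $\tau<m/2$,
then $\varphi_l+\eta_l\le2^{1-m/4}$ for $5m/8\le l\le3m/4$. In both cases
$\min\{\alpha_m,\beta_m\}\le2^{-(m/4-1)(m/8-1)}\le16^{-m^2/200}$.\qed
\end{proof}

\section{The Construction of Bad Patterns}\label{sec:patterns}

We now bound $S$ from below. We will construct configurations of length about $D$ in which
one prescribed city is visited last, and show that they occur with probability
$2^{-O((\log D)^9)}$. If $\mu_j$ were small on too many scales above $D$, such a city would
remain the last one in a very long interval. This is impossible, because only one city can
be last. The configurations are glued from smaller ones around cities that are left behind,
an idea taken from the recursion in~\cite{HW}. Prescribing all their cities would be
exponentially unlikely, so most parts will be cut out of typical random tours.

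A \emph{pattern} $A$ of integer length $|A|=L\ge2K$ is a finite set of points in $[K,L]$.
Its \emph{left zone} is $[K,3K/2]$ and its \emph{right zone} is $[L-1,L]$. A \emph{run} of
$A$ is a path through $A$ that starts at an additional point with $x\le0$. We call $A$
\begin{itemize}
\item \emph{closed} if every run ends in the right zone,
\item an \emph{R-bracket} if $L\ge100K$ and every run ends with a point of the left zone
followed by a point of the right zone,
\item an \emph{L-bracket} if $L\ge100K$ and every run ends with a point of the right zone
followed by a point of the left zone.
\end{itemize}
The concatenation $AB$ consists of $A$ and of $B$ shifted by $|A|$. In a concatenation, a
path does not advance beyond a pattern while the right zone of that pattern has an unvisited
point. Nor does it step from a pattern back to an earlier one while the left zone of the
current pattern has an unvisited point. Both facts follow from~\eqref{eq:step}, and we use
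them without further mention.

\begin{lemma}\label{lem:glue}
Let $A$ be an L-bracket.
\begin{itemize}
\item[\rm(a)] If $B$ is closed and $|B|\le|A|/2$, then $AB$ is an L-bracket.
\item[\rm(b)] If $B$ is an R-bracket and $|A|\le|B|/2$, then $AB$ is an R-bracket.
\end{itemize}
\end{lemma}

\begin{proof}
A run of $AB$ follows a run of $A$ until it stands in the right zone of $A$ and only one
point $z$ of $A$, in the left zone, is unvisited.

In (a), from then on all points of $B$ are within distance $|B|+1+w$, while $z$ has distance
at least $|A|-2K$. So the run finishes $B$ in its right zone and then goes to $z$.

In (b), the left zone of $B$ has a point within distance $2K$. So the run enters $B$ and
stays there until it stands in the left zone of $B$ with only one point $z^*$ of $B$
unvisited. This point is in the right zone. Now $z$ is within distance $|A|+K$ and $z^*$ has
distance at least $|B|-2K$. The run therefore ends with $z,z^*$.\qed
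\end{proof}

We say that a property has \emph{cost} at most $h$ at length $L$ if, with probability at
least $2^{-h}$, the cities in $[0,L]$ form a pattern with this property. By independence,
costs add under concatenation.

Both kinds of brackets have finite cost at every length $L\ge100K$. One point in each zone
forms an R-bracket. For an L-bracket, choose $y',y''\in Y$ at distance $w$. Take a row of
points whose second coordinates are within $w/100$ of $y'$, whose horizontal gaps lie
between $w/10$ and $w/5$, and which begins in $[K,K+1]$ and ends in the right zone. Add one
point in $[5K/4,3K/2]$ whose second coordinate is within $w/100$ of $y''$.
By~\eqref{eq:dist} every run enters at the first point of the row. It then follows the row
and visits the extra point last.

For $t\ge100K$ let $g(t)$ be the least $h\ge1$ such that, for every $s\in[100K,t]$, each
kind of bracket has cost at most $h$ at some length in $[s,2s]$. The function $g$ is finite
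and nondecreasing.

\begin{lemma}\label{lem:amplify}
Let $D,t\ge400K$.
\begin{itemize}
\item[\rm(a)] $g(2t)\le5g(t)$.
\item[\rm(b)] Suppose that for every $s\in[D,t]$ closed patterns have cost at most $h$ at
some length in $[s/100,s]$. Then $g(t)=O\bigl((\log t)^2(g(D)+h)\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $s\in[t,2t]$. Start with a bracket of length in $[t,2t]$. By Lemma~\ref{lem:glue} we
may attach brackets of the other kind, of length in $[t/4,t/2]$, until the length is at
least $s$. At most four are needed.

(b) By (a) we need only consider $s\in[2D,t]$. Start with an L-bracket of length in
$[2D,4D]$. As long as its length $L$ is less than $s$, append a closed pattern of length in
$[L/200,L/2]$. This takes $O(\log t)$ rounds and gives an L-bracket of length in $[s,2s]$ at
cost $O((g(D)+h)\log t)$. An R-bracket is grown in the same way by prepending $O(\log t)$
L-brackets, each of length in $[L/4,L/2]$ for the current length $L$.\qed
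\end{proof}

The \emph{piece} of a block $[a,b]$ is the pattern formed by the cities in $[a-K,b+4K]$,
shifted so that $a-K$ becomes $0$. The gate lies in its right zone. A pattern $A$ is
\emph{$D$-closable} if $AB$ is closed for every R-bracket $B$ with $|B|\ge D$. The next lemma
lets us cut closable patterns out of a given path. The block itself need not be rigid.

\begin{lemma}\label{lem:close}
Let $D\ge100K$. Let $I=[a,b]$ be a block that begins with a rigid block $J$ and ends with a
rigid block $J'$, where $J=J'=I$ is allowed. Let $T$ be an environment of $I$ whose only
point in $(b,b+5K]$ is the gate $r$. Suppose that
\begin{itemize}
\item[\rm(i)] every step of $T$ that enters $I$ from the left ends in $J$,
\item[\rm(ii)] every step of $T$ that enters $I$ from the right ends in $J'\cap[b-D,b]$, and
\item[\rm(iii)] every step of $T$ from a city $p$ of $I$ to another city of $I$ has length
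at most $D+b-x(p)$.
\end{itemize}
Then the piece of $I$ is $2D$-closable.
\end{lemma}

\begin{proof}
Keep the piece in place, append an R-bracket $B$ with $|B|\ge2D$, and consider a run $P$.
We show by induction that $P$ and $T$ visit the cities of $I$ in the same order, and that at
each of these visits one of two situations holds. Either $r$ is unvisited in both paths and
$P$ has not entered $B$. Or $r$ is visited in both paths and the only unvisited point of $B$
is a point $z^*$ in its right zone.

Both paths are environments of $J$ and of $J'$. Hence if the next city $e$ of $I$ in $T$
lies in $J$, and the next city of $I$ in $P$ lies at most $w$ further right, then both lie
in $J$ and they coincide. The mirrored statement holds for $J'$. Together with (i)
and~\eqref{eq:step}, this settles the first city. Now let $p$ be the current city and $e$
the next city of $I$ in $T$. There are four cases.

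\emph{$T$ steps from $p$ to $e$.} Then $e$ is the nearest unvisited city of the piece. If
$r$ is visited, then $e$ is also nearer than $z^*$, by (iii). So $P$ steps to $e$.

\emph{$T$ leaves $I$ to the left.} By Lemma~\ref{lem:exit} and (i), all unvisited cities of
$I$ are to the right of $p$, and $T$ returns to $e\in J$ without visiting $r$ on the way.
By~\eqref{eq:step} the next step of $P$ ends at most $w$ to the right of $e$, and hence at
$e$.

\emph{$T$ leaves $I$ to the right and $r$ is visited.} By Lemma~\ref{lem:exit} and (ii), $e$
lies to the left of $p$ in $J'\cap[b-D,b]$. Thus $d(p,e)\le D+w<d(p,z^*)$. So $P$ steps to a
city of $I$ at most $w$ to the left of $e$, and hence to $e$.

\emph{$T$ leaves $I$ to the right and $r$ is unvisited.} Then $T$ steps to $r$, and so does
$P$. The left zone of $B$ has a point within $2K$ of $r$, while $I$ has distance at least
$4K-1$. So $P$ enters $B$ and stays there until it stands at a point $z$ of the left zone
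with only $z^*$ unvisited in $B$. Again $e\in J'\cap[b-D,b]$, and
$d(z,e)\le D+6K<2D-2K\le d(z,z^*)$. As before, $P$ steps to $e$.

When $I$ is exhausted, $P$ either steps to $z^*$ or visits $r$ and then all of $B$. In both
cases it ends in the right zone of $B$.\qed
\end{proof}

Call a block $[a,b]$ \emph{$D$-tight} if it is rigid and its reference path satisfies
$$\ell_i\le\max\bigl\{D,\;K+\min\{x(p_i)-a,\,b-x(p_i)\}\bigr\}\qquad\text{for all }i\ge1.$$

\begin{lemma}\label{lem:tight}
Let $D\ge100K$ and let $I=[a,b]$ be a $D$-tight block.
\begin{itemize}
\item[\rm(a)] The piece of $I$ is $4D$-closable.
\item[\rm(b)] Suppose $I$ has a city in $[a,a+D]$. Let $N$ be the pattern formed by the
cities in $[a-K,b]$, and let $A$ be an L-bracket with $|A|\ge4D$. Then every run of $AN$
ends in the left zone of $A$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Apply Lemma~\ref{lem:close} with $2D$ in place of $D$, with $J=J'=I$, and with the path
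$T$ from $p_0$ through the cities of $I$ and the gate. Conditions (i) and (iii) are clear.
If $T$ visits the gate between $p_i$ and $p_{i+1}$, then $\ell_i>K+b-x(p_i)$. Hence
$\ell_i\le D$ and $x(p_{i+1})\ge b-2D$. This is (ii).

(b) The run reaches the right zone of $A$ with one point $z$ of $A$ unvisited, and $z$ lies
at least $3D$ to the left of $I$. Some city of $I$ is within distance $D+2K$, so the run
enters $I$. By rigidity it does so at $p_1$. Since $\ell_i<3D+x(p_i)-a\le d(p_i,z)$, it
finishes $I$ before it goes to $z$.\qed
\end{proof}

\begin{lemma}\label{lem:cost}
$g(t)=O((\log t)^9)$.
\end{lemma}

\begin{proof}
Let $t$ be a large integer and let $T$ be the path from $(-1,y_0)$ through the cities in
$[0,t]$. Let $s^*$ be a median of the largest width of a span of $T$. At lengths below $s^*$
we cut closable patterns out of spans. At lengths above $s^*$ we use tight blocks. Constant
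factors in the argument of $g$ are absorbed by Lemma~\ref{lem:amplify}(a).

Put $k:=j_0+\lceil3\sqrt{\log t}\,\rceil$ and $D:=2\sigma_k$. By Lemma~\ref{lem:settled} we
have $\prod_{j=j_0}^k\eta_j\le t^{-4}$. So with probability at least $3/4$, every integer in
$[0,t]$ has a settled left satellite and a settled right satellite of level at most $k$.
With probability at least $1/4$ this holds and $T$ also has a span of width at least $s^*$.
Assume this event, and let $10D\le s\le s^*/3$.

Settled satellites contain cities, so Lemma~\ref{lem:span}(c) gives a span $u,v$ with
$s\le x(v)-x(u)\le3s$. Take a settled right satellite of $i:=\lfloor x(u)\rfloor$, of length
$\sigma\le\sigma_k$, and let $J=[a,a']$ be its rigid block. Then $a\le i+\sigma/4$ and
$a'\ge i+5\sigma/4$. In the same way a left satellite of $\lceil x(v)\rceil$ gives a rigid
block $J'=[b',b]$. The interval $I=[a,b]$ is a block, and $[a-K,b+5K]$ lies between $u$
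and $v$.

We check the conditions of Lemma~\ref{lem:close}. Whenever $T$ visits a city of $I$, both
$u$ and $v$ are unvisited. By~\eqref{eq:step}, a step that enters $I$ from the left ends at
$$x~\le~2a-x(u)+w~\le~ i+\sigma/2+w~\le~\min\{a',a+D\}.$$
This gives (i), and the mirrored estimate gives (ii). A step from a city $p$ of $I$ has
length at most $d(p,v)\le D+b-x(p)$, which gives (iii). So the piece of $I$ is
$2D$-closable, and its length lies in $[s/2,3s]$.

There are at most $t^2$ possibilities for $I$. By translation invariance, $2D$-closable
patterns therefore have cost at most $\log(4t^2)$ at some length in $[s/2,3s]$. We append an
R-bracket of length in $[2D,4D]$. Then closed patterns have cost $O(g(D)+\log t)$ at some
length in $[s/2,4s]$. Put $D':=\max\{s^*+w,\,40D\}$. Lemma~\ref{lem:amplify}, used on the
range $[40D,s^*]$ if this is not empty, yields
\begin{equation}\label{eq:first}
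g(D')=O\bigl((\log t)^2(g(D)+\log t)\bigr).
\end{equation}

Now let $10D'\le\sigma_j\le t/2$, and fix a $j$-window whose enlargement lies in $[0,t]$.
With probability at least $1/4$ it is settled and $T$ has no span wider than $s^*$. The
reference path of its rigid block visits the cities in the same order as $T$. So
Lemma~\ref{lem:span}(a) gives $\ell_i\le D'$ for $i\ge1$, and the block is $D'$-tight. We use
Lemma~\ref{lem:tight}(a), fix the position of the block as before, and append an R-bracket
of length in $[4D',8D']$. Then closed patterns have cost $O(g(D')+\log t)$ at some length in
$[\sigma_j,3\sigma_j]$. Lemma~\ref{lem:amplify}, used on the range $[480D',t]$ if this is not
empty, yields $g(t)=O((\log t)^2(g(D')+\log t))$. Together with~\eqref{eq:first} we get
$$g(t)=O\bigl((\log t)^4(g(D)+\log t)\bigr),\qquad\text{where }\log D=O(\sqrt{\log t}\,).$$
If $g(D)\le M(\log D)^9$ with $M\ge1$, then $g(t)=O(M(\log t)^{8.5})$. This is at most
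$M(\log t)^9$ once $t$ exceeds a constant that does not depend on $M$. The lemma follows by
induction.\qed
\end{proof}

The last lemma splits an event according to the position of the last visited city. Splitting
at a maximum in this way is familiar from the fluctuation theory of random walks~\cite{SA}.

\begin{lemma}\label{lem:lower}
$S(k)=\Omega(\log\log k)$.
\end{lemma}

\begin{proof}
It suffices to find $\delta>0$ such that $\sum_{j=k}^{k^{10}}\mu_j\ge\delta$ for all large
$k$. Suppose that this fails for a small $\delta$ and a large $k$. Put $D:=4\sigma_k$ and
$t:=\sigma_{k^{10}}$.

We claim that every interval $I=[a,b]$ with integer endpoints and length in $[D,t]$ is, with
probability at least $c_0:=e^{-6K}/4$, a $D$-tight block with a city in $[a,a+D]$. Let $T$
be a path that starts on the left and runs through the cities in $[a-3t,b+3t]$. Suppose that
$I$ is a rigid block but is not $D$-tight. Then a step of the reference path of length
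$\ell>D$ starts at a city within $\ell$ of an end of $I$. Choose $j$ with
$2\sigma_j\le\ell-w<32\sigma_j$, so that $k\le j\le k^{10}$. By Lemma~\ref{lem:span}(a) and
rigidity, $T$ has a span of width at least $2\sigma_j$ whose head $u$ is within $2\ell$ of
an end of $I$.

Say that $u$ is the left city of the span. Among the $j$-windows that begin at multiples of
$\sigma_j/4$, consider the first one that begins to the right of $u$. By
Lemma~\ref{lem:span}(b) it is unsettled or rising. The preceding window contains $u$ in its
left quarter, and its cities to the right of $u$ are visited before $u$. So it is unsettled
or falling. If $u$ is the right city of the span, the same two types occur by symmetry. Only
$O(1)$ of these windows lie so close to $a$ or $b$. Hence the probability of this event is
$O(\mu_j+\eta_j)$, and the sum over $j$ is $O(\delta+2^{-k})$. On the other hand, $I$ is a
rigid block with probability at least $2c_0$, and $[a,a+D]$ is empty with probability
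$e^{-D}$. This proves the claim for small $\delta$ and large $k$.

Fix lengths $L_1,L_2\in[4D,8D]$ at which R-brackets and L-brackets, respectively, have cost
at most $g(4D)$. For each multiple $L$ of $K$ in $[t/4,t/2]$, divide $[0,t]$ into four
intervals of lengths $L$, $L_1$, $L_2$, and $t-L-L_1-L_2$. Let $E_L$ be the event that they
contain, in this order, a $4D$-closable pattern, an R-bracket, an L-bracket, and a pattern
$N$ that satisfies the conclusion of Lemma~\ref{lem:tight}(b). The claim,
Lemma~\ref{lem:tight}, and independence give $\Pr(E_L)\ge c_0^2\,4^{-g(4D)}$.

On $E_L$ the first two patterns together are closed. So the path from $(0,y_0)$ through the
cities in $[0,t]$ finishes them first. It then ends in the left zone of the L-bracket, that
is, in $[L+L_1+K,\,L+L_1+3K/2]$. The events $E_L$ are therefore disjoint, and
$$\Bigl(\frac t{4K}-1\Bigr)\,c_0^2\,4^{-g(4D)}\le1.$$
By Lemma~\ref{lem:cost} this implies $4k^{10}=\log t=O(k^9)$, which is false for large
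$k$.\qed
\end{proof}

\begin{theorem}\label{thm:strip}
Let $\nu$ be a fixed probability distribution on a euclidean space whose support has finite
diameter $w>0$. There are constants $c,C>0$ and a function $h$, which is either
$h(n)=\log\log\log n$ or $h(n)=\log n$, with the following property. With probability
tending to one, all NNR tours of the euclidean random strip instance with $n$ cities have
ratio between $c\,h(n)$ and $C\,h(n)$. Moreover, there is an absolute constant $w_0>0$ such
that $h(n)=\log\log\log n$ whenever $w\le w_0$.
\end{theorem}

\begin{proof}
Visiting the cities from left to right gives a tour of length at most $(2+w)n$. With
probability tending to one, two cities are at least $n/2$ apart, and then every tour has
length at least $n$. By Lemmas~\ref{lem:length} and~\ref{lem:lower} the ratio is thus of
order $S(\lfloor\log_{16}n\rfloor)$. If $S(k)>\varepsilon k$ for all $k\ge k_0$, then
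$S(k)=\Theta(k)$. Otherwise $S(k)=\Theta(\log\log k)$ by Lemmas~\ref{lem:gap}
and~\ref{lem:lower}.

For $w\le1$ the numbers $K$, $j_0$, and $k_0$ are absolute constants. Suppose that a window
$W$ is settled and that no two cities in $W^+$ have horizontal distance at most $w$. Then the
cities of $W$ are visited from left to right, so $W$ is falling only if its right quarter is
empty. Hence $\varphi_j\le2w\sigma_j+e^{-\sigma_j/4}$. For sufficiently small $w$ this gives
$S(k_0)\le2\le\varepsilon k_0$, and Lemma~\ref{lem:gap} applies.\qed
\end{proof}

\section{The Grid with Random Tie Breaking}\label{sec:grid}

Let the cities be the $n=2m$ points of $\{1,\ldots,m\}\times\{0,1\}$. Cities in the same
column or in adjacent columns have their euclidean distance. For all other pairs the
distance is the difference of the column numbers. This is a metric that satisfies conditions
(i) and (ii) of~\cite{HW}, and an optimum tour has length $n$. The tour starts in column
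$1$. Whenever two different columns contain nearest unvisited cities, a fair coin decides
between these columns. Ties within a column are broken arbitrarily.

We first describe the process for $m=\infty$. Call a column \emph{open} if exactly one of
its cities is visited and \emph{complete} if both are. By induction on the steps, columns
are first entered from left to right, and only the following two situations arise.
\begin{itemize}
\item The tour has just entered a new column $c$. If column $c-1$ is open, then the tour came
from there along a row, and the remaining city of that column has distance $\sqrt2$. So the
coin decides whether the tour completes column $c$ or goes on to column $c+1$.
\item The tour has just completed a column $b$, the columns $b,\ldots,c$ are complete, and
column $c+1$ is new. If no column is open, the tour enters column $c+1$. Otherwise let $a$
be the last open column. Its remaining city has distance $b-a$. This also holds for $b=a+1$,
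because then both columns were entered in the same row. So the tour compares $s=b-a$ with
$r=c+1-b$. It goes back to column $a$ with probability $\theta(s,r)$, where $\theta(s,r)$ is
$1$, $\frac12$, or $0$ according as $s<r$, $s=r$, or $s>r$. Otherwise it enters column $c+1$.
\end{itemize}
From the moment a column is entered until it is complete, the tour is thus an independent
copy of the process that starts in column $1$. Let $f(t)$ be the probability that exactly
$t$ columns have been entered when column $1$ is completed.

\begin{lemma}\label{lem:catalan}
$\sum_{t\ge1}f(t)z^t=1-\sqrt{1-z}$.
\end{lemma}

\begin{proof}
Let $u(t)$ be the probability that column $1$ is the only open column just before column
$t+1$ is entered. Then $f(1)=u(1)=\frac12$. Suppose that column $s+1$ is entered while only
column $1$ is open. With probability $f(r)$ it is completed when exactly $s+r$ columns have
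been entered. The tour then either completes column $1$, or it enters column $s+r+1$ while
only column $1$ is open. For $t\ge2$ this gives
$$f(t)=\sum_{s+r=t}u(s)f(r)\,\theta(s,r),\qquad
u(t)=\sum_{s+r=t}u(s)f(r)\,\theta(r,s).$$
Exchanging $s$ and $r$ shows by induction that $u=f$. Adding the two equations then gives
$2f(t)=\sum_{s+r=t}f(s)f(r)$. So the generating function $F$ satisfies $2F=z+F^2$ and
$F(0)=0$.\qed
\end{proof}

\begin{theorem}\label{thm:grid}
On the grid with two rows and $n$ cities, with the metric, the starting column, and the fair
tie breaking between columns described above, the expected ratio of the NNR tour is
$\frac1{2\pi}\ln n+O(1)$.
\end{theorem}

\begin{proof}
Until column $m$ is entered, the tour agrees with the infinite process. Afterwards it
completes the open columns from right to left, which adds length $O(m)$. Let $\Lambda$ be
the total length of the leftward steps before column $m$ is entered. The rightward steps
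have total length $\Lambda+m-1$, so the tour has length $2\Lambda+O(m)$.

Fix a column $a$. The probability that it is completed by a leftward step of length $s$,
at a time when $a+s+r-1$ is the last column entered, is $f(s)f(r)\theta(s,r)$. This step
counts for $\Lambda$ if $a\le m-s-r$. Hence
$$\mathbb E\Lambda=\sum_{s=1}^m s\,f(s)\sum_{r\ge s}f(r)\,\theta(s,r)\max\{0,m-s-r\}.$$
By Lemma~\ref{lem:catalan} and Stirling's formula,
$$f(s)=\frac{1+O(1/s)}{2\sqrt\pi\,s^{3/2}},\qquad
\sum_{r\ge s}f(r)\,\theta(s,r)=\frac{1+O(1/s)}{\sqrt{\pi s}}.$$
Replacing the maximum by $m$ changes the inner sum by at most
$\sum_rf(r)\min\{2r,m\}=O(\sqrt m)$, and hence the whole sum by $O(m)$. We obtain
$$\mathbb E\Lambda~=~m\sum_{s=1}^m\frac{1+O(1/s)}{2\pi s}+O(m)~=~\frac{m\ln m}{2\pi}+O(m).$$
Dividing $2\,\mathbb E\Lambda+O(m)$ by the optimum $2m$ proves the theorem.\qed
\end{proof}

\section{Comments}

The assumption $w>0$ in Theorem~\ref{thm:strip} was needed to construct one L-bracket, and
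it cannot be dropped. On a line the steps at which the tour turns around at least double in
length, so the ratio is bounded. The constants of the theorem depend on $\nu$, and it makes
no statement about widths that grow with $n$.

We do not know whether the logarithmic case of Theorem~\ref{thm:strip} occurs for some
$\nu$. By Lemma~\ref{lem:gap}, the other case can always be certified by probabilities on
finitely many scales. Theorem~\ref{thm:grid} shows that independent local randomness alone
does not exclude a logarithmic ratio. Its proof depends on the exact identity $u=f$. For the
euclidean and the rectilinear metric on the grid, the rows of the open cities influence
the ties. Theorem~\ref{thm:grid} does not cover these metrics, and we leave their expected
ratios open.

\begin{thebibliography}{99}
\bibitem{Ald} D.~Aldous. The nearest unvisited vertex walk on random graphs.
arXiv:1912.13175.
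\bibitem{ABHK} H.~Alkema, M.~de Berg, R.~van der Hofstad, and S.~Kisfaludi-Bak. Euclidean
TSP in narrow strips. arXiv:2003.09948.
\bibitem{BS} A.~Bandyopadhyay and F.~Sajadi. On the nearest neighbor algorithm for mean field
traveling salesman problem. arXiv:1206.6991.
\bibitem{BEMR} K.~Bringmann, C.~Engels, B.~Manthey, and B.~V.~R.~Rao. Random shortest paths:
Non-Euclidean instances for metric optimization problems. arXiv:1306.3030.
\bibitem{FRS} S.~Foss, L.~T.~Rolla, and V.~Sidoravicius. Greedy walk on the real line.
\emph{Annals of Probability}, 43:1399--1418, 2015.
\bibitem{FP} A.~Frieze and W.~Pegden. The bright side of simple heuristics for the TSP.
arXiv:2310.03222.
\bibitem{Gab} K.~Gabrysch. Greedy walks on two lines. arXiv:1703.08706.
\bibitem{HW} S.~Hougardy and M.~Wilde. On the nearest neighbor rule for the metric traveling
salesman problem. \emph{Discrete Applied Mathematics}, 195:101--103, 2015.
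\bibitem{HuW} C.~A.~J.~Hurkens and G.~J.~Woeginger. On the nearest neighbor rule for the
traveling salesman problem. \emph{Operations Research Letters}, 32:1--4, 2004.
\bibitem{Pri} D.~Pritchard. Nearest neighbor network traversal. arXiv:cs/0702114.
\bibitem{RST} L.~T.~Rolla, V.~Sidoravicius, and L.~Tournier. Greedy clearing of persistent
Poissonian dust. \emph{Stochastic Processes and their Applications}, 124:3496--3506, 2014.
\bibitem{RSL} D.~J.~Rosenkrantz, R.~E.~Stearns, and P.~M.~Lewis~II. An analysis of several
heuristics for the traveling salesman problem. \emph{SIAM Journal on Computing},
6:563--581, 1977.
\bibitem{SA} E.~Sparre Andersen. On the fluctuations of sums of random variables.
\emph{Mathematica Scandinavica}, 1:263--285, 1953.
\bibitem{Ste} J.~M.~Steele. Cost of sequential connection for points in space.
\emph{Operations Research Letters}, 8:137--142, 1989.
\end{thebibliography}

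\end{document}
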